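# Lower bounds and nearly matching rates in the bootstrap uniform central limit theorem for Harris recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the bootstrap uniform central limit theorem for Harris chains can converge in the bounded Lipschitz metric. The chains satisfy a one-step minorization condition, have a transition density bounded above and below on the small set, and have return times with $\rho>2$ moments. The class of functions is countable, uniformly bounded, contains a nonconstant function, and has discrepancy exponent $\kappa<1/2$. We show that no procedure has a worst-case error of smaller polynomial order than $n^{\max(\kappa,1/\rho)-1/2}$, even if it is given the stationary distribution and the transition density on the small set. The approximate regenerative block bootstrap attains this exponent, apart from an additional term equal to the error of its density estimator, which it cannot avoid. For distribution functions and four moments, the optimal rate is $n^{-1/4}$ up to logarithms.

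**MSC:** Primary 62G09; secondary 62C20, 60J05.

**Keywords:** Bootstrap, Markov chains, Nummelin splitting technique, empirical processes, minimax lower bounds, discrepancy.

## 1. Introduction

The bootstrap of Efron (1979) is usually extended to dependent data by resampling blocks of observations. For a Markov chain with an atom, the excursions from the atom are a natural choice of blocks, and Datta and McCormick (1993) based a resampling scheme on them. Bertail and Clémençon (2006) introduced the regenerative block bootstrap and proved that, for a single mean and under suitable conditions, it has the accuracy $O_{\mathbb P}(n^{-1})$ of the i.i.d. bootstrap. For chains without an atom they proposed the approximate regenerative block bootstrap (ARBB), which imitates the splitting of Nummelin (1978) using an estimated transition density.

Radulović (2004) proved a bootstrap central limit theorem for countable chains that is uniform over a class of functions. Ciołek (2016) treated the ARBB for Harris chains, under four moments of the return time and a uniform entropy condition. There, consistency means that the bounded Lipschitz distance between the laws of the bootstrap process and of the empirical process tends to zero. No rate is given. We ask how much of the accuracy available for one mean survives for the whole process.

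The closest quantitative results answer different questions. Choi and Ciołek (2025) obtain rates close to $n^{-1/4}$ for one functional, the supremum over a VC type class, under exponential moments of the return times. Dedecker, Merlevède and Rio (2014) consider stationary sequences with absolute regularity coefficients $O(n^{1-\rho})$, where $2<\rho\le3$. They approximate the normalized empirical distribution function by a Gaussian process at the rate $n^{1/\rho-1/2}$ up to logarithms, and show that this power is optimal for Gaussian approximation. For independent data, Beck (1985) used discrepancy to bound the accuracy of Gaussian approximation from below. See also arXiv:2612.19842 for Sobolev balls, and Cattaneo, Masini and Underwood (2026) for recent bootstrap couplings. A lower bound for Gaussian approximation does not apply to the bootstrap, whose purpose is to capture non-Gaussian features.

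This paper gives lower bounds for every data-based approximation. Let the discrepancy of a bounded class on $m$ points grow like $m^\kappa$ with $\kappa<1/2$, and let the return times have $\rho>2$ moments. Under the assumptions of Sections 2 and 3, the worst-case error of the ARBB is, up to logarithms,
$$
n^{\kappa-1/2}+n^{1/\rho-1/2}+\sqrt{\alpha_n},
$$
where $\alpha_n$ is the mean squared error of the density estimator. No procedure can remove either of the first two terms, even when the stationary distribution is known. With independent data and a known marginal there would be nothing to estimate, so this lower bound comes entirely from dependence. For distribution functions, the exponent $1/\rho-1/2$ cannot be improved even chain by chain, within a family of nondegenerate reversible chains.

The general lower bound combines a new family of chains with the rounding and volume argument of Lovász, Spencer and Vesztergombi (1986). The upper bound uses the factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018) and the martingale embedding method of Eldan, Mikulincer and Zhai (2020). We replace the trace estimate in the latter by an estimate in operator norm.

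Section 2 fixes the notation and recalls facts about discrepancy. Section 3 describes the bootstrap procedures. The lower bounds are proved in Section 4, and the rate of the ARBB in Section 5. Proofs of the auxiliary coupling results are in the Appendix.

## 2. Preliminaries

Let $\mathcal F$ be a countable class of measurable functions, bounded by $1$, on a countably generated space $E$. For $z\in\mathbb R^{\mathcal F}$ write $\|z\|=\sup_f|z(f)|$. Put $L_x=\log(e+x)$. The centred Gaussian law with covariance $Q$ is $\mathcal N(Q)$, and $g$ denotes a standard Gaussian vector. Constants $c,C$ may change from line to line.

### 2.1. Harris chains and the splitting technique

Our chains take values in $E\times\mathbb N$, and $\mathcal F$ acts on the first coordinate. Chains on $E$ are a special case. The integer label is used only in Theorem 4.1. Fix $\rho>2$ and consider the following assumptions.

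**A1.** The chain $X$ is aperiodic and positive Harris recurrent, with initial law $\nu$, stationary law $\mu$ and transition density $p$ with respect to a $\sigma$-finite measure. There are a set $S$, a number $\delta>0$ and a probability density $\phi$ vanishing outside $S$ such that $p(x,y)\ge\delta\phi(y)$ for $x\in S$.

**A2.** The time $\tau_S=\inf\{t\ge1:X_t\in S\}$ satisfies $\sup_{x\in S}\mathbb E_x\tau_S^\rho\le M$ and $\mathbb E_\nu\tau_S^\rho\le M$.

**A3.** We have $\phi\ge\phi_0>0$ on $S$ and $p\le R$ on $S^2$.

Call $t\ge1$ a *candidate time* if $(X_t,X_{t+1})\in S^2$. Given $X$, cut the path after each candidate time, independently, with probability
$$
q_t=\delta\phi(X_{t+1})/p(X_t,X_{t+1}).
$$
This is Nummelin's splitting. We denote the pattern of cuts by $Y$ and the first cut by $\tau$. The subsequent blocks $B_1,B_2,\dots$ are i.i.d. and independent of $\tau$.

For a piece $B$ of the path, let $l(B)$ be its length and $f(B)$ the sum of $f$ over it. Put $V(B)=(f(B)-\mu(f)l(B))_{f\in\mathcal F}$. Then
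$$
\mathbb EV(B_1)=0,\qquad \mathbb E\tau^\rho+\mathbb E\,l(B_1)^\rho\le C(M,\delta,\rho). \tag{2.1}
$$
The first relation is Kac's formula. For the second, the $j$-th excursion from $S$ contributes only if the preceding $j-1$ visits produced no cut. This event has probability $(1-\delta)^{j-1}$ and is determined before the excursion starts, so Minkowski's inequality applies.

The empirical process is
$$
\mathbb Z_n(f)=n^{-1/2}\sum_{t=1}^n\big(f(X_t)-\mu(f)\big).
$$

### 2.2. Distances between laws

For laws on $\mathbb R^{\mathcal F}$, the bounded Lipschitz distance is
$$
d(\mathcal L,\mathcal L')=\sup_b\Big|\int b\,d\mathcal L-\int b\,d\mathcal L'\Big|,
$$
where $b$ ranges over measurable functions with $|b|\le1$ and $|b(z)-b(z')|\le\|z-z'\|$.

For finite $\mathcal F$, duality identifies $d$ with the optimal transport cost for $\|z-z'\|\wedge2$. Since the set of couplings is weakly compact, $d$ for a countable class is the increasing limit of the distances for finite subclasses exhausting it. Upper bounds may therefore be proved for finite classes, provided that the constants do not depend on their size.

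For finite $\mathcal F$, let $W\ge d$ be the transport distance with cost $\|z-z'\|$. It is homogeneous under scaling, convex under mixing and subadditive under convolution.

### 2.3. Discrepancy of a class of functions

For vectors $v_1,\dots,v_k$ in a normed space, define
$$
\operatorname{hd}(v)=\max_{J\subset\{1,\dots,k\}}\min_{\pm}\Big\|\sum_{i\in J}\pm v_i\Big\|,\qquad
K(v)=\Big\{y\in\mathbb R^k:\Big\|\sum_i y_iv_i\Big\|\le1\Big\},
$$
and $\operatorname{vd}(v)=1/\operatorname{vol}K(v)$, with $1/\infty=0$. Rounding binary digits one at a time, as in Lovász, Spencer and Vesztergombi (1986), shows that
$$
\text{every }y\in\mathbb R^k\text{ admits }t\in\mathbb Z^k\text{ with }\Big\|\sum_i(y_i-t_i)v_i\Big\|\le\operatorname{hd}(v). \tag{2.2}
$$
In particular, $\operatorname{vd}(v)^{1/k}\le\operatorname{hd}(v)$. We also use the following result.

**Theorem 2.1** (Dadush, Nikolov, Talwar and Tomczak-Jaegermann, 2018). *There is an absolute constant $C$ such that, in every normed space of dimension $N$:*

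1. *Every finite sequence $v$ satisfies $\operatorname{hd}(v)\le CL_N\max_{J\ne\emptyset}\operatorname{vd}((v_i)_{i\in J})^{1/|J|}$.*
2. *Suppose that all finite sequences in a symmetric convex body $\mathcal C$ have $\operatorname{hd}\le H$. Then $\mathcal C$ is contained in the image of the Euclidean unit ball of $\mathbb R^N$ under a linear map $T$ with $\mathbb E\|Tg\|\le CL_N^{5/2}H$.*

To points $x_0,\dots,x_m\in E$ associate the vectors $v_i=(f(x_i)-f(x_0))_{f\in\mathcal F}$. Taking suprema over the points, put
$$
\Delta(m)=\sup\operatorname{hd}(v_1,\dots,v_m),\qquad D(m)=\sup\operatorname{vd}(v_1,\dots,v_m)^{1/m}.
$$
The nondecreasing function $\Delta$ is the combinatorial discrepancy of $\mathcal F$ modulo constants. By the above,
$$
D(m)\le\Delta(m)\le CL_m\max_{k\le m}D(k). \tag{2.3}
$$
If $\mathcal F$ contains a nonconstant function, its *discrepancy exponent* is $\kappa=\limsup_m\log\Delta(m)/\log m$.

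## 3. Bootstrap methods for Harris recurrent Markov chains

### 3.1. ARBB method

The data are $X_1,\dots,X_{n+1}$. The method requires an estimator $p_n$ of $p$ computed from them.

**A4.** On $S^2$ we have $\delta\phi(y)\le p_n(x,y)\le R$, and $\mathbb E\sup_{S^2}|p_n-p|^2\le\alpha_n$.

For bounded classes and $\rho\ge4$, A1–A4 are the assumptions placed on the chain and the estimator in Ciołek (2016).

**Algorithm 3.1** (Bertail and Clémençon, 2006).

1. Cut after each candidate time $t\le n$, independently, with probability $\hat q_t=\delta\phi(X_{t+1})/p_n(X_t,X_{t+1})$. Denote the pattern by $\hat Y$.
2. Let $\hat B_1,\dots,\hat B_{\hat N}$ be the blocks between consecutive cuts, $\hat n$ their total length, and $\hat\mu_n(f)=\hat n^{-1}\sum_jf(\hat B_j)$.
3. Draw these blocks independently and uniformly until their total length exceeds $n$, and discard the last draw. Call the retained blocks $B_i^*$ and their total length $n^*$.
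4. Return the conditional law $\mathcal L_n^*$, given $X$ and $\hat Y$, of
$$
\mathbb Z_n^*(f)=(n^*)^{-1/2}\sum_i\big(f(B_i^*)-\hat\mu_n(f)l(B_i^*)\big).
$$

If $\hat N=0$, we put $\mathbb Z_n^*=0$.

### 3.2. General procedures

A *procedure* is any measurable rule that turns the data, and possibly independent randomization, into a law $\hat{\mathcal L}_n$ on $\mathbb R^{\mathcal F}$. Its *risk* is
$$
\mathbb E\,d\big(\hat{\mathcal L}_n,\operatorname{Law}(\mathbb Z_n)\big).
$$
This covers block, multiplier and model-based bootstraps, subsampling, and fitted Gaussian approximations.

## 4. Lower bounds in the bootstrap uniform central limit theorem

### 4.1. General classes of functions

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le m\le n/(\log n)^{2\rho}$. There is a finite family of chains satisfying A1–A3 with $\delta=1/2$, $\phi_0=1$ and $R=M=2$. They have the same $\nu$, $\mu$, $S$, $\phi$ and restriction of $p$ to $S^2$. Every procedure has risk at least*
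$$
c\min\Big\{1,\ \frac{(n/m)^{1/\rho}\Delta(m)}{L_m\sqrt n}\Big\}
$$
*for some chain in the family.*

*Proof.* We may assume that $\Delta(m)>0$. Choose $k\le m$ maximizing $D(k)$, and put $D=D(k)$ and $h=\lfloor(n/k)^{1/\rho}\rfloor-1$. For large $n$, (2.3) gives
$$
\Delta(k)\le\Delta(m)\le CL_mD,\qquad h\ge\tfrac12(n/m)^{1/\rho}\ge\tfrac12(\log n)^2\ge32. \tag{4.1}
$$
Choose $x_0,\dots,x_k$ whose associated vectors satisfy $\operatorname{vol}K(v)\le(2/D)^k$.

**Step 1: the chains.** There is one central state $o$, with first coordinate $x_0$. For each $i\le k$ there are two parallel tracks of $h$ states each. States of the upper track have first coordinate $x_i$, and those of the lower track have first coordinate $x_0$. All states have distinct labels.

The parameter is $\theta\in\{1,\dots,h\}^k$. The chain starts at $o$. From $o$ it enters each of the $2k$ tracks with probability $1/(8n)$, and otherwise stays at $o$. In pair $i$ it advances by one position at each step, changing track after position $\theta_i$. After position $h$ it returns to $o$.

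Every track state has exactly one predecessor. Its stationary mass is therefore $\mu(o)/(8n)$, so $\mu$ does not depend on $\theta$. Take $S=\{o\}$ and counting measure. Then $p(o,o)=1-k/(4n)$ and $\mathbb E_o\tau_S^\rho\le1+k(h+1)^\rho/(4n)\le2$. Thus A1–A3 hold. Also, for every $t$,
$$
\mathbb P(X_t\ne o)\le\frac{kh}{4n}\le\frac1{4h}\le\frac1{128}. \tag{4.2}
$$

Call the record of entrance times and entrance tracks the *skeleton*. Its law does not depend on $\theta$. Let $N_i^+$ and $N_i^-$ count the entrances to the upper and lower tracks of pair $i$ up to time $n$. An upper entrance leads to $\theta_i$ steps at $x_i$, and a lower entrance to $h-\theta_i$ such steps. Hence, on $\{X_n=o\}$,
$$
\sqrt n\,\mathbb Z_n=z_0(N)+\sum_i(N_i^+-N_i^-)\theta_iv_i, \tag{4.3}
$$
where $N=(N_i^\pm)_{i\le k}$ and $z_0(N)$ does not depend on $\theta$.

**Step 2: many coordinate sections have small volume.** For a nonempty set $I\subset\{1,\dots,k\}$, write $K_I=K((v_i)_{i\in I})$. Call $I$ *thin* if $\operatorname{vol}K_I\le(64/D)^{|I|}$.

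Partition the indices into $u=\min(32,k)$ sets $I_1,\dots,I_u$ whose sizes differ by at most one. By convexity,
$$
K(v)\supset u^{-1}(K_{I_1}\times\dots\times K_{I_u}).
$$
Comparing volumes shows that at least one part is thin. Apply this to a uniformly random such partition. There is then an integer $s$ with $k/64\le s\le\lceil k/32\rceil$ such that at least a fraction $1/32$ of all $s$-element sets are thin.

**Step 3: a new trajectory visits tracks that the data have missed.** Draw $\theta$ uniformly. Let $\sigma$ be the skeleton of the data. Let $X'$ be a second trajectory with the same $\theta$ and an independent skeleton. From now on $N$ denotes the counts of $X'$, and $N_i=N_i^++N_i^-$. Put
$$
J(\sigma,N)=\{i:\ \sigma\text{ never enters pair }i,\ N_i=1\}.
$$

The data miss a given pair with probability at least $1/2$. By (4.2), $3/16\le\mathbb EN_i\le1/4$. Since $\mathbb EN_i(N_i-1)\le1/16$, we have $\mathbb P(N_i=1)\ge1/8$. Thus $\mathbb E|J|\ge k/16$, and so $\mathbb P(|J|\ge k/32)\ge1/32$. By Markov's inequality and (4.2), the event
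$$
|J|\ge k/32,\qquad \sum_iN_i\le32k,\qquad X_n'=o
$$
has probability at least $1/64$. It is invariant under relabelling the pairs. Conditionally on it, a uniformly chosen $s$-element subset of $J$ is therefore uniform among all $s$-element sets.

Let $\mathcal A(\sigma)$ be the set of count vectors with $\sum_iN_i\le32k$ for which $J(\sigma,N)$ contains a thin set of size $s$. It has at most $\binom{34k}{2k}\le2^{34k}$ elements. Let $\mathcal Z=\mathcal Z(\sigma,\theta)$ be the set of values of $\mathbb Z_n$ given by (4.3) for $N\in\mathcal A(\sigma)$. By Step 2, the empirical process of $X'$ satisfies
$$
\mathbb P(\mathbb Z_n'\in\mathcal Z)\ge2^{-11}. \tag{4.4}
$$

**Step 4: the procedure cannot locate $\mathcal Z$.** Draw $\hat z$ from the law returned by the procedure. Fix $\sigma$, a vector $N\in\mathcal A(\sigma)$, and a thin set $I\subset J(\sigma,N)$ of size $s$. The data do not involve $(\theta_i)_{i\in I}$. These coordinates therefore remain independent and uniform given $\hat z$ and the other coordinates of $\theta$. Their coefficients in (4.3) are $\pm1$.

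Consider the points $t\in\mathbb Z^I$ for which $\sum_{i\in I}t_iv_i$ lies in a given ball of radius $r$. They lie in a translate of $2rK_I$. By (2.2), $\Delta(k)K_I$ contains a fundamental domain of $\mathbb Z^I$. Comparing volumes, there are at most $(2r+\Delta(k))^s\operatorname{vol}K_I$ such points. A union bound over $N$ gives
$$
\mathbb P\big(\operatorname{dist}(\hat z,\mathcal Z)\le r/\sqrt n\big)\le2^{34k}\Big(\frac{64(2r+\Delta(k))}{hD}\Big)^s. \tag{4.5}
$$
Put $\eta=2^{-46\cdot64}$ and $r=\eta hD/256$. By (4.1), $\Delta(k)\le\eta hD/128$ for $n\ge n_0$. The right side of (4.5) is then at most $2^{34k}\eta^{k/64}\le2^{-12}$.

Finally, let $r'=\min(1,r/\sqrt n)$. For every $(\sigma,\theta)$, the function $b(z)=(r'-\operatorname{dist}(z,\mathcal Z))_+$ is admissible in the definition of $d$. By (4.4) and (4.5), the risk averaged over $\theta$ is at least $2^{-12}r'$. Now apply (4.1). ∎

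**Remark 4.1.** For orthants or half-spaces in $\mathbb R^d$, the labels are unnecessary. Choose finitely many sets that realize all traces on $\{x_0,\dots,x_k\}$ and whose boundaries avoid these points. Then replace the labelled copies of each $x_i$ by distinct nearby points, and apply the proof to this finite subclass.

### 4.2. The distribution function of a fixed chain

The chains above change with $n$ and may have small asymptotic variances. For the distribution function, neither feature is responsible for the exponent.

**Theorem 4.2.** *Let $\mathcal F=\{\mathbb I_{[0,t]}:t\in\mathbb Q\cap[0,1]\}$ and let $0<\eta_n\to0$. There is a family of reversible chains on $[0,1]$, satisfying A1–A3 with constants depending only on $\rho$, with the following properties.*

1. *They all have the uniform stationary law and the same constant transition density on $S^2$.*
2. *The asymptotic variance of every bounded $f$ is at least $\operatorname{Var}_\mu f$.*
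3. *For every sequence of procedures, some chain in the family satisfies*
$$
\limsup_{n\to\infty}\frac{\mathbb E\,d(\hat{\mathcal L}_n,\operatorname{Law}(\mathbb Z_n))}{\eta_n\,n^{1/\rho-1/2}}=\infty .
$$

*Proof.* Choose increasing integers $n_j\ge16$ such that $\eta_{n_j}\le4^{-j}$ and $h_j=\lfloor2^{-j}n_j^{1/\rho}\rfloor\ge1$, for $j\ge1$. In $(1/2,1]$ place disjoint intervals $I_j^0,I_j^1$, open on the left and closed on the right, with rational endpoints and length $h_j/n_j$. They fit because $h_j/n_j\le2^{-j}/4$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $r=1/h_j$ on $I_j^{\omega_j}$, $r=1/(800h_j)$ on $I_j^{1-\omega_j}$, and $r=1$ elsewhere. The integral $\bar r=\int_0^1 r\in[1/2,1]$ does not depend on $\omega$. Define
$$
p(x,y)=\frac{r(x)r(y)}{\bar r}+(1-r(x))\sum_{j,i}\frac{\mathbb I\{x,y\in I_j^i\}}{|I_j^i|}.
$$
This transition density is symmetric and positive semidefinite. Hence $\mu$ is uniform and all autocovariances are nonnegative. Take $S=[0,1/2]$, $\phi=2\mathbb I_S$, $\delta=1/2$, and $\nu$ uniform on $S$. On $S^2$ we have $p=1/\bar r\in[1,2]$.

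From time $1$ on, the chain consists of i.i.d. sojourns. A sojourn starts at a point $\xi$ with density $r/\bar r$. It lasts a geometric time $H$ with mean $1/r(\xi)$, spent in the interval containing $\xi$ if there is one. We have $\mathbb EH=1/\bar r\le2$ and
$$
\mathbb EH^\rho\le C\int_0^1r^{1-\rho}\le C\Big(1+\sum_jh_j^\rho/n_j\Big)\le C.
$$
Each sojourn is in $S$ with probability at least $1/2$. Thus A2 follows as in (2.1), and the first two assertions are proved.

Fix $j$, and write $n=n_j$ and $h=h_j$. Let $O$ be the time spent in $I_j^0$ up to time $n$. Compare two parameters that differ only in $\omega_j$.

If $\omega_j=1$, a sojourn is in $I_j^0$ with probability at most $1/(400n)$. Hence $\mathbb P(O>0)\le1/400$.

If $\omega_j=0$, this probability lies in $[1/n,2/n]$. We have $O\ge h$ if exactly one of the first $\lfloor n/8\rfloor$ sojourns is in $I_j^0$, that sojourn lasts at least $h$, and the others last at most $n/2$ in total. A union bound and Markov's inequality give
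$$
\mathbb P(O\ge h)\ge\lfloor n/8\rfloor\cdot\frac1n\cdot e^{-1}\Big(1-\frac14-\frac12\Big)\ge\frac1{200}.
$$
Now $O=h+\sqrt n\,\mathbb Z_n(\mathbb I_{I_j^0})$, and $\mathbb I_{I_j^0}$ is a difference of two members of $\mathcal F$. So $(|O|\wedge h)/(2\sqrt n)$ is an admissible test function of $\mathbb Z_n$. The two laws of $\mathbb Z_n$ are therefore at distance at least $h/(800\sqrt n)$.

The two laws of the data coincide on the event that $I_j^0\cup I_j^1$ is avoided. This event has probability at least $(1-3/n)^{n+1}\ge1/100$. By the triangle inequality, one of the two risks is at least $c\,h_j/\sqrt{n_j}$.

Finally, draw the $\omega_j$ as independent fair bits. For fixed $n$, the law of the data is continuous in $\omega$ in total variation, so the risk is measurable in $\omega$. For every $j$, the risk at $n_j$ is at least $c\,h_j/\sqrt{n_j}$ with probability at least $1/2$. Hence, for some $\omega$, this happens for infinitely many $j$. It remains to note that $h_j/\sqrt{n_j}\ge2^{j-1}\eta_{n_j}n_j^{1/\rho-1/2}$. ∎

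## 5. Rate of convergence of the ARBB

### 5.1. Preliminary coupling results

In this subsection $\mathcal F$ is finite and $\Delta(m)\le Am^{1/\rho}$ for all $m$. Constants depend only on $A$ and $\rho$. Let $\mathcal K$ be the closed convex hull of the vectors $(f(x)-f(y))_{f\in\mathcal F}$, with $x,y\in E$. It is symmetric, its elements have norm at most $2$, and $V(B)\in l(B)\mathcal K$ for every piece $B$ of a path. The next three results are proved in the Appendix.

**Lemma 5.1.** *If $v_i\in l_i\mathcal K$ for $i\le N$, then $v_i=Tu_i$ for vectors $u_i$ in the Euclidean unit ball of $\mathbb R^N$ and a linear map $T$ with*
$$
\mathbb E\|Tg\|\le CL_N^{7/2}\Big(\sum_il_i^\rho\Big)^{1/\rho}.
$$

**Lemma 5.2.** *Let $Q$ be a sum of at most $N$ independent positive semidefinite $N\times N$ matrices of operator norm at most $1$. Then*
$$
\mathbb E\|Q^{1/2}-(\mathbb EQ)^{1/2}\|_{\rm op}^2\le CL_N^3 .
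$$

We combine these lemmas through the standard inequality $\mathbb E\|THg\|\le\|H\|_{\rm op}\mathbb E\|Tg\|$. It gives
$$
W\big(\mathcal N(TQT^\top),\mathcal N(TQ'T^\top)\big)\le\|Q^{1/2}-Q'^{1/2}\|_{\rm op}\,\mathbb E\|Tg\|. \tag{5.1}
$$

**Proposition 5.3.** *Let $(V_i,l_i)$ be i.i.d., with $l_i\ge1$, $V_i\in l_i\mathcal K$, $\mathbb EV_i=0$ and $\mathbb El_i^\rho\le a^\rho$. Put $\Gamma=\operatorname{Cov}V_1$, $\bar l=\mathbb El_1$ and $N(x)=\max\{k:l_1+\dots+l_k\le x\}$. Then the expected norm under $\mathcal N(\Gamma)$ is at most $Ca$. For every $x\ge0$, both*
$$
W\Big(\operatorname{Law}\Big(\sum_{i\le N(x)}V_i\Big),\mathcal N(x\Gamma/\bar l)\Big)
\quad\text{and}\quad
\mathbb EW\Big(\mathcal N\Big(\sum_{i\le N(x)}V_iV_i^\top\Big),\mathcal N(x\Gamma/\bar l)\Big)
$$
*are at most $CL_x^7(ax^{1/\rho}+a^2)$.*

### 5.2. Main asymptotic results

**Theorem 5.4.** *Assume A1–A4. Suppose that $\Delta(m)\le Am^\beta$ for all $m$, where $1/\rho\le\beta<1/2$. Then*
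$$
\mathbb E\,d\big(\mathcal L_n^*,\operatorname{Law}(\mathbb Z_n)\big)\le C\big(L_n^7\,n^{\beta-1/2}+\sqrt{\alpha_n}\big),
$$
*where $C$ depends only on $A,\beta,M,\delta,\phi_0,R$.*

*Proof.* We may take $n$ large and, by Section 2.2, $\mathcal F$ finite. Decreasing $\rho$ preserves A2, so assume that $\rho=1/\beta$. Write $e_n=L_n^7n^{1/\rho}$ and $\Sigma=\operatorname{Cov}V(B_1)/\mathbb El(B_1)$. For a pattern $y$ of cuts, let
$$
Q(y)=\sum_BV(B)V(B)^\top,
$$
where the sum runs over all resulting pieces of $X_1,\dots,X_n$, including the end pieces.

**Step 1: the exact blocks.** Put $\Lambda_0^\rho=\tau^\rho+\sum_{i\le n}l(B_i)^\rho$. By (2.1), $\mathbb E\Lambda_0^\rho\le Cn$. The complete blocks are the first $N(x)$ blocks, where $x=(n-\tau)_+$ is independent of them. Each end piece has length at most $\Lambda_0$, and $\sqrt n-\sqrt x\le\tau$. Proposition 5.3 gives
$$
W\big(\operatorname{Law}(\sqrt n\,\mathbb Z_n),\mathcal N(n\Sigma)\big)+\mathbb EW\big(\mathcal N(Q(Y)),\mathcal N(n\Sigma)\big)\le Ce_n. \tag{5.2}
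$$
In particular, $\mathbb E\|\mathbb Z_n\|\le C$.

**Step 2: changing the cuts.** At candidate times, both $q_t$ and $\hat q_t$ are at least $q_0=\delta\phi_0/R$. Moreover, $\varepsilon=\max_{t\le n}|\hat q_t-q_t|$ is at most $\sup_{S^2}|p_n-p|/(\delta\phi_0)$. Thus $\mathbb E\varepsilon^2\le C\alpha_n$.

Cutting at all candidate times divides $X_1,\dots,X_n$ into $N\le n$ *segments*. Let $v_1,\dots,v_N$ be their $\mu$-centred sums, and $\Lambda^\rho$ the sum of the $\rho$-th powers of their lengths. The segments refine the exact pieces, so $\Lambda\le\Lambda_0$. Condition on $X$, and write $v_k=Tu_k$ as in Lemma 5.1.

Generate $Y$ and $\hat Y$ in two stages. First, force a common cut at each boundary between segments, independently, with probability $q_0/2$. At an unforced boundary $k$, located at time $t$, let $Y$ make no cut with probability
$$
b_k=\frac{1-q_t}{1-q_0/2}\le1-\frac{q_0}2.
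$$
Define $\hat b_k$ from $\hat q_t$ in the same way, and put $b_k=\hat b_k=0$ at forced cuts. The largest number $G$ of consecutive segments with no forced cut between them satisfies $\mathbb E(G\mid X)\le CL_n$.

Given $X$ and the forced cuts, the mean of $Q(Y)$ is
$$
\bar Q(b)=\sum_{j,k}\Big(\prod_{j\wedge k\le i<j\vee k}b_i\Big)v_jv_k^\top .
$$
The stretches between forced cuts contribute independent matrices to $Q(Y)$. Expressed in the vectors $u_k$, each of these matrices has norm at most $G^2$. Lemma 5.2 and (5.1) give
$$
\mathbb EW\big(\mathcal N(Q(Y)),\mathcal N(\bar Q(b))\big)\le CL_n^5\,\mathbb E(G\Lambda)\le Ce_n.
$$
The same bound holds for $\hat Y$ and $\hat b$.

To compare the two means, let $\xi_1=g_1$ and $\xi_{k+1}=b_k\xi_k+(1-b_k^2)^{1/2}g_{k+1}$. Then $\sum_k\xi_kv_k$ has law $\mathcal N(\bar Q(b))$. We can write $\xi=(I-P_b)^{-1}D_bg$, where $P_b$ is a weighted shift of norm at most $1-q_0/2$ and $D_b$ is a diagonal contraction. Replacing $b$ by $\hat b$ changes both matrices by at most $C\varepsilon$ in operator norm. By the resolvent identity, the same is true of $(I-P_b)^{-1}D_b$. Therefore
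$$
W\big(\mathcal N(\bar Q(b)),\mathcal N(\bar Q(\hat b))\big)\le C\varepsilon\,\mathbb E_g\Big\|\sum_kg_kv_k\Big\|\le C\varepsilon\,n^{1/2-1/\rho}\Lambda .
$$
The last inequality is the first assertion of Proposition 5.3, applied to the uniform law on the vectors $\pm v_k$ with $a=\Lambda N^{-1/\rho}$. By the Cauchy–Schwarz inequality, we conclude that
$$
\mathbb EW\big(\mathcal N(Q(Y)),\mathcal N(Q(\hat Y))\big)\le C(e_n+\sqrt{n\alpha_n}). \tag{5.3}
$$

**Step 3: resampling.** Let $\hat\Lambda^\rho$ be the sum of the $\rho$-th powers of the lengths of all pieces cut by $\hat Y$. If a piece consists of $j$ segments, the $\rho$-th power of its length is at most $j^{\rho-1}$ times the sum of the $\rho$-th powers of theirs. Given $X$, the number of segments in the piece containing a given segment has geometric tails. Hence $\mathbb E\hat\Lambda^\rho\le C\,\mathbb E\Lambda^\rho\le Cn$.

By (2.1) and Chebyshev's inequality, there are at least $cn$ exact cuts up to time $n$ with probability at least $1-C/n$. Every exact cut is a candidate time, and $\hat Y$ selects each candidate independently with probability at least $q_0$. So, for a smaller $c$, the event
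$$
\mathcal G=\{\hat N\ge cn,\ \hat\Lambda^\rho\le n^2\}
$$
has probability at least $1-C/n$. On $\mathcal G$ we have $\hat\Lambda\le n/4$, $n-\hat n\le2\hat\Lambda$ and $n-n^*\le\hat\Lambda$.

Put $\hat V_j=V(\hat B_j)-l(\hat B_j)(\hat\mu_n-\mu)$ and $\hat Q=\sum_j\hat V_j\hat V_j^\top$. The uniform law on the pairs $(\hat V_j,l(\hat B_j))$ satisfies the assumptions of Proposition 5.3 with $\hat a=\hat\Lambda\hat N^{-1/\rho}$. Moreover, $\mathbb E(\hat a^2;\mathcal G)\le C$. Taking $x=n$ gives
$$
\mathbb E\Big[W\big(\operatorname{Law}^*(\sqrt{n^*}\,\mathbb Z_n^*),\mathcal N(n\hat Q/\hat n)\big);\mathcal G\Big]\le Ce_n .
$$

Both $\|\sqrt{n^*}\,\mathbb Z_n^*\|$ and the expected norm under $\mathcal N(\hat Q)$ are at most $2n$. Replacing $n^*$ and $\hat n$ by $n$ in this display therefore costs at most $C\hat\Lambda$.

To pass from $\mathcal N(\hat Q)$ to $\mathcal N(Q(\hat Y))$, use the same Gaussian multiplier for each block. The end pieces cost at most $4\hat\Lambda$. On $\mathcal G$, recentring costs at most
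$$
\|\hat\mu_n-\mu\|\Big(\sum_jl(\hat B_j)^2\Big)^{1/2}
\le\frac2n\big(\sqrt n\,\|\mathbb Z_n\|+4\hat\Lambda\big)\,n^{1/2-1/\rho}\hat\Lambda
\le2n^{1/\rho}\|\mathbb Z_n\|+8\hat\Lambda .
$$
All these costs have expectation at most $Cn^{1/\rho}$. Since $d\le2$ off $\mathcal G$, we obtain
$$
\mathbb E\,d\big(\mathcal L_n^*,\mathcal N(Q(\hat Y)/n)\big)\le Ce_n/\sqrt n. \tag{5.4}
$$
The theorem follows from (5.2)–(5.4). ∎

The term $\sqrt{\alpha_n}$ cannot be removed, even for independent observations.

**Proposition 5.5.** *Suppose that $\mathcal F$ contains a nonconstant function and that $\alpha_n\le1/4$. There are an i.i.d. sequence and estimators $p_n$, satisfying A1–A4 with the constants of Theorem 4.1, for which the risk of the ARBB is at least $c\sqrt{\alpha_n}-CL_n^7n^{1/\rho-1/2}$. The constants depend only on $\mathcal F$ and $\rho$.*

*Proof.* Take $X_t$ uniform on two points separated by some $f\in\mathcal F$. After rescaling the test function, it suffices to treat the points $\pm1$ and $f(x)=x$. Let $S=\{-1,1\}$, with the uniform reference measure. Put $p=\phi=1$, $\delta=1/2$ and $p_n(x,y)=1+\varepsilon xy$, where $\varepsilon=\sqrt{\alpha_n}$.

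With $w_t=X_tX_{t+1}$, the pairs $(w_t,\hat Y_t)$ are i.i.d., and
$$
b:=\mathbb E\,w_t(1-\hat Y_t)=\frac{\varepsilon}{2(1-\varepsilon^2)}.
$$
Thus $\mathbb EQ(\hat Y)=\sum_{t,u\le n}b^{|t-u|}\ge n(1+b)$ for $n\ge2$. Resampling one pair changes $Q(\hat Y)$ by at most the squared distance between the nearest other cuts, or ends of the sample, on its two sides. This distance has geometric tails, so the Efron–Stein inequality gives $\operatorname{Var}Q(\hat Y)\le Cn$.

By (5.4), $\mathbb E\cos\mathbb Z_n^*(f)\le e^{-(1+b)/2}+CL_n^7n^{1/\rho-1/2}$. On the other hand, $\mathbb E\cos\mathbb Z_n(f)=e^{-1/2}+O(1/n)$. ∎

We now combine the bounds. Fix $\delta=1/2$, $\phi_0=1$, $R=2$ and $M\ge2$. Let $\mathcal M_n$ be the minimax risk under A1–A3 for procedures that are also given $\mu$, $S$, $\phi$ and the restriction of $p$ to $S^2$. Let $\mathcal B_n$ be the worst-case risk of the ARBB under A1–A4, with $\alpha_n\le1/4$.

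**Theorem 5.6.** *Suppose that $\mathcal F$ contains a nonconstant function and has discrepancy exponent $\kappa<1/2$. Put $\beta=\max(\kappa,1/\rho)$. Then*
$$
\limsup_{n\to\infty}\frac{\log\mathcal M_n}{\log n}=\beta-\frac12 .
$$
*If $\Delta(m)=O(m^{1/\rho})$ or $\Delta(m)\asymp m^\kappa$, then for all large $n$, up to factors that are powers of $\log n$,*
$$
\mathcal M_n\approx n^{\beta-1/2},\qquad \mathcal B_n\approx n^{\beta-1/2}+\sqrt{\alpha_n}.
$$

*Proof.* The ARBB with $p_n=p$ is one of the procedures defining $\mathcal M_n$, and it satisfies A4 with error zero. Hence $\mathcal M_n\le\mathcal B_n$, and Theorem 5.4 gives all the upper bounds. For the first assertion, apply it with exponents decreasing to $\beta$.

Theorem 4.1 with $m=1$ gives $\mathcal M_n\ge cn^{1/\rho-1/2}$. Next take $m$ along a sequence realizing $\kappa$, and $n=\lceil m(\log m)^{3\rho}\rceil$. This shows that the upper limit is at least $\kappa-1/2$. When $\Delta(m)\asymp m^\kappa$, take instead $m=\lfloor n/(\log n)^{2\rho}\rfloor$ for every large $n$. Finally, Proposition 5.5 and $\mathcal B_n\ge cn^{1/\rho-1/2}$ give $\sqrt{\alpha_n}\le CL_n^7\mathcal B_n$. ∎

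**Remark 5.1.** For lower orthants in $\mathbb R^d$ with rational corners, $\Delta$ is bounded by a power of the logarithm (see Matoušek, 1999). For distribution functions in any fixed dimension we therefore have
$$
c\,n^{1/\rho-1/2}\le\mathcal M_n\le C\,n^{1/\rho-1/2}(\log n)^7 .
$$
At $\rho=4$, the smallest value allowed in Ciołek (2016), the rate is $n^{-1/4}$ up to logarithms. With the choice $\alpha_n\asymp(\log n/n)^{s/(s+1)}$ made there, the ARBB attains it whenever $s\ge1$.

**Remark 5.2.** For rational half-spaces in $\mathbb R^d$, $d\ge2$, one has $\Delta(m)\asymp m^{1/2-1/(2d)}$ (Alexander, 1990; Matoušek, 1995). Up to logarithms, the optimal rate is
$$
n^{-\min\{1/(2d),\ 1/2-1/\rho\}}.
$$
Additional moments of the return time improve the exponent until $\rho=2d/(d-1)$, and have no effect on it afterwards.

## 6. Conclusion

For bounded classes with discrepancy exponent below $1/2$, we have found the best worst-case exponent in the bootstrap uniform central limit theorem for Harris chains. It is set by the discrepancy of the class and the moments of the return time, and knowledge of the stationary law does not improve it. The ARBB attains it when its density estimator is accurate enough.

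The lower bounds concern the law of the whole process. A particular functional, such as a mean or a supremum, may be approximated faster. We have not determined the exact logarithmic factors, the behaviour at $\kappa=1/2$, or whether another procedure can avoid the term $\sqrt{\alpha_n}$ when $p$ is unknown on $S^2$.

## Appendix

**Proof of Lemma 5.1.** We use the following theorem of Ball (1988). If $H$ is an even log-concave function with finite positive integral on a finite-dimensional space, then $y\mapsto(\int_{\mathbb R}H(ty)\,dt)^{-1}$ is a norm.

As in Dadush et al. (2018), it follows that $\operatorname{vd}$ is a seminorm in each argument. Indeed, it vanishes if $v_2,\dots,v_k$ are linearly dependent. Otherwise, on the quotient by their span, put
$$
H(y)=\int_{\mathbb R^{k-1}}\exp\Big(-\Big\|y+\sum_{i\ge2}t_iv_i\Big\|\Big)dt .
$$
This function is log-concave by Prékopa's theorem, and $\int H(tv_1)\,dt=k!\operatorname{vol}K(v)$.

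Fix $x_0$. The set $\mathcal K$ lies in twice the closed absolutely convex hull of the vectors $(f(x)-f(x_0))_f$. Hence, for $|J|=k$,
$$
\operatorname{vd}((v_i)_{i\in J})^{1/k}\le2D(k)\Big(\prod_{i\in J}l_i\Big)^{1/k}\le2Ak^{1/\rho}\Big(\frac1k\sum_{i\le N}l_i^\rho\Big)^{1/\rho}=2A\Big(\sum_{i\le N}l_i^\rho\Big)^{1/\rho}.
$$
By the seminorm property, the final bound also holds for any $k$ vectors in the absolutely convex hull of $v_1,\dots,v_N$. Apply both parts of Theorem 2.1 to this hull, within its span. ∎

**Proof of Lemma 5.2.** We use the matrix Bernstein inequality (Tropp, 2012). For independent centred symmetric $N\times N$ matrices $A_i$ with $\|A_i\|_{\rm op}\le u$ and $\|\sum\mathbb EA_i^2\|_{\rm op}\le v$, it gives
$$
\Big(\mathbb E\Big\|\sum A_i\Big\|_{\rm op}^2\Big)^{1/2}\le C\big(\sqrt{vL_N}+uL_N\big).
$$
Put $B=\mathbb EQ$ and $E_t=(B+t)^{-1/2}(Q-B)(B+t)^{-1/2}$ for $t>0$. The summands of $E_t$ have norm at most $1/t$. Their second moments sum to at most $t^{-1}B(B+t)^{-1}$. Thus
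$$
(\mathbb E\|E_t\|_{\rm op}^2)^{1/2}\le C\Big(\sqrt{L_N\min(1,N/t)/t}+L_N/t\Big). \tag{A.1}
$$
The difference $(B+t)^{-1}-(Q+t)^{-1}$ always has norm at most $1/t$. If $\|E_t\|_{\rm op}\le1/2$, the Neumann series bounds its norm by $2\|E_t\|_{\rm op}/t$. Consequently,
$$
\|Q^{1/2}-B^{1/2}\|_{\rm op}
=\frac1\pi\Big\|\int_0^\infty\sqrt t\,\big[(B+t)^{-1}-(Q+t)^{-1}\big]dt\Big\|_{\rm op}
\le\int_0^\infty\frac{\min(1,2\|E_t\|_{\rm op})}{\sqrt t}\,dt .
$$
Use the bound $1$ for $t\le L_N$, and (A.1) for $t>L_N$. By Minkowski's inequality, the $L^2$ norm of the integral is at most $CL_N^{3/2}$. ∎

**Lemma A.1.** *Let $v_i=Tu_i$ for $i\le N$, with $u_i$ in the Euclidean unit ball of $\mathbb R^N$. For independent fair signs $\epsilon_i$,*
$$
W\Big(\operatorname{Law}\Big(\sum_i\epsilon_iv_i\Big),\mathcal N\Big(\sum_iv_iv_i^\top\Big)\Big)\le CL_N^2\,\mathbb E\|Tg\|.
$$

*Proof.* Realize the $\epsilon_i$ as independent Brownian motions stopped at their exit times $\tau_i$ from $(-1,1)$. Then $\mathbb E\tau_i=1$ and $\mathbb P(\tau_i>t)\le Ce^{-t}$. Put $Q_t=\sum_i\mathbb I\{t<\tau_i\}u_iu_i^\top$. On an extension of the probability space,
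$$
\sum_i\epsilon_iu_i=\int_0^\infty Q_t^{1/2}\,dB_t
$$
for a standard Brownian motion $B$ in $\mathbb R^N$. The vector $\int_0^\infty(\mathbb EQ_t)^{1/2}dB_t$ has law $\mathcal N(\sum_iu_iu_i^\top)$. The difference of the two vectors is $\int H_t\,dB_t$, where $H_t=Q_t^{1/2}-(\mathbb EQ_t)^{1/2}$.

Let $h_t=\|H_t\|_{\rm op}$ and $\sigma=\int_0^\infty h_t^2\,dt$. By Lemma 5.2,
$$
s:=\mathbb E\sigma\le C\int_0^\infty\min(L_N^3,Ne^{-t})\,dt\le CL_N^4 .
$$
Add $\int(h_t^2I-H_t^2)^{1/2}dB_t'$ to the difference, where $B'$ is an independent Brownian motion. By Jensen's inequality, this can only increase the expected norm of its image under $T$. The resulting martingale has bracket $h_t^2I\,dt$. By a time change, its terminal value is a standard Brownian motion $B''$ evaluated at the stopping time $\sigma$.

Split time at $s,2s,4s,\dots$. Optional stopping and Markov's inequality give
$$
\mathbb E\|TB''_\sigma\|\le\mathbb E\|Tg\|\Big(\sqrt s+\sum_{j\ge0}\mathbb P(\sigma>2^js)\sqrt{2^js}\Big)\le C\sqrt s\,\mathbb E\|Tg\|.\qquad∎
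$$

**Proof of Proposition 5.3.** We first treat a fixed number of blocks. Write $U_m=\sum_{i\le m}V_i$ and $Q_m=\sum_{i\le m}V_iV_i^\top$, and put
$$
\gamma_m=\mathbb EW\big(\mathcal N(Q_m),\mathcal N(m\Gamma)\big),\qquad \gamma_m'=W\big(\operatorname{Law}(U_m),\mathcal N(m\Gamma)\big).
$$

For each $i\le m$, exchange blocks $i$ and $m+i$ with probability $1/2$, independently. This preserves the law of $(Q_m,Q_{2m})$. Given the original $2m$ blocks, the new $Q_m$ is a sum of independent matrices with total mean $Q_{2m}/2$. Lemmas 5.1 and 5.2, together with (5.1), yield
$$
\gamma_m\le CaL_m^5m^{1/\rho}+2^{-1/2}\gamma_{2m}.
$$
Since $\mathcal F$ is finite, the law of large numbers gives $\gamma_m=o(\sqrt m)$. Iterating, and using $\rho>2$, we get $\gamma_m\le CaL_m^5m^{1/\rho}$.

The same exchanges show that $U_m$ has the law of
$$
\tfrac12U_{2m}+\sum_{i\le m}\epsilon_i\tilde V_i,\qquad \tilde V_i=\tfrac12(V_i-V_{m+i}).
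$$
The $\tilde V_i$ satisfy our assumptions with lengths $(l_i+l_{m+i})/2$, and have covariance $\Gamma/2$. Condition on the blocks. Lemmas 5.1 and A.1, followed by the bound on $\gamma_m$ for the $\tilde V_i$, replace the signed sum by an independent vector with law $\mathcal N(m\Gamma/2)$. Hence
$$
\gamma_m'\le CaL_m^{11/2}m^{1/\rho}+\tfrac12\gamma_{2m}'.
$$
Since $\gamma_m'=O(\sqrt m)$, iteration gives
$$
\gamma_m+\gamma_m'\le CaL_m^{11/2}m^{1/\rho}. \tag{A.2}
$$
Taking $m=1$ and using $\mathbb E\|V_1\|\le2a$ proves that the expected norm under $\mathcal N(\Gamma)$ is at most $Ca$.

We turn to the random number of blocks. Let $e(x)$ be the first distance in the statement, and $\bar e(x)=\sup_{y\le x}e(y)$. We always have $\|U_{N(x)}\|\le2x$. So $e(x)\le2x+Ca\sqrt x\le Ca^2$ for $x\le16a^2$.

For $x>16a^2$, put $m=\lfloor x/(2\bar l)\rfloor$ and $\zeta=\sum_{i\le m}(l_i-\bar l)$. Then $m\bar l\in[7x/16,x/2]$ and $\mathbb E\zeta^2\le a^2x$. Conditionally on the first $m$ blocks, compare $U_{N(x)}$ with $U_m+G$, where $G$ is independent of these blocks and has law $\mathcal N((x-m\bar l)\Gamma/\bar l)$.

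- If $|\zeta|\le x/8$, then $U_{N(x)}-U_m$ is a new renewal sum with horizon $x-m\bar l-\zeta\in[0,3x/4]$. Replacing it by the corresponding Gaussian vector costs at most $\bar e(3x/4)$. Changing the Gaussian horizon to $x-m\bar l$ costs at most $Ca|\zeta|/\sqrt x$.
- If $|\zeta|>x/8$, the total cost is at most $2x+2(m\bar l+\zeta)+Ca\sqrt x\le C\zeta^2/x$.

Take expectations and apply (A.2) to $U_m$. This gives
$$
e(x)\le\bar e(3x/4)+Ca^2+CaL_x^{11/2}x^{1/\rho}.
$$
The recursion ends after at most $CL_x$ steps, which proves the first bound.

The second distance satisfies the same recursion. On $\{|\zeta|\le x/8\}$, the law $\mathcal N(Q_{N(x)})$ is the convolution of $\mathcal N(Q_m)$ and the corresponding law for the new horizon, and $W$ is subadditive under convolution. On the complement, and for $x\le16a^2$, we use that the expected norm under $\mathcal N(Q_{N(x)})$ is at most $2x$. ∎
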